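# Conditional Belief Networks: A Missing Entry in the Comparison of Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how large a sigmoid belief network must be to represent all deterministic maps when the inputs and the outputs both lie in its visible layer. For Boolean functions of $k$ bits, the minimal width is $\Theta(\sqrt{2^k/k})$ with one hidden layer and $\Theta(2^{k/3})$ with two. Boltzmann machines and feedforward networks of these depths need width $\Omega(2^k/k^2)$ and $\Omega(\sqrt{2^k/k})$. The saving is paid for by making inputs improbable, and for deep networks we determine this trade-off. As a consequence, undirected networks do not encompass directed networks of comparable size, whatever graph they use.

## 1. Introduction

A generative network becomes a discriminative one when we observe some of its visible units and read off the conditional distribution of the others. Montúfar (2015a) tabulates universal approximation bounds for the conditional restricted and deep Boltzmann machines obtained in this way, next to those for feedforward networks. The directed networks in that comparison always receive their inputs at the top. One entry is therefore missing: the directed network whose bottom layer is divided into inputs and outputs. We call it the *conditional belief network*. It is the usual way of querying a belief network (Neal, 1992), but its minimal size does not seem to have been studied.

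The goal of this note is to fill in that entry. One might expect nothing new, since an undirected network already passes information in both directions. Indeed, the known universal approximation bounds for directed and undirected models are very similar (Montúfar, 2015b; Merkh & Montúfar, 2019), and deep Boltzmann machines are maximally expressive among spin models up to polynomial overhead (Reinhart & De les Coves, 2026).

For Boolean functions, $O(2^k/k)$ hidden units suffice in a shallow threshold network or a conditional restricted Boltzmann machine (Wenzel et al., 2000; Montúfar et al., 2015). With unrestricted depth, the optimal number of threshold units is $\Theta(\sqrt{2^k/k})$ (Nechiporuk, 1964; Lupanov, 1973; see also Baldi & Vershynin, 2019). We show that a conditional belief network reaches this optimum with one hidden layer, and lowers the exponent from $k/2$ to $k/3$ with two.

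The reason lies in a remark of Montúfar (2015a), that a conditional model is free to ignore the input distribution. A Boltzmann machine stores $O(k)$ bits of a function table per parameter, however it uses this freedom. A deep belief network that may give its inputs probability $2^{-b}$ stores on the order of $b$ bits per parameter, until $b$ reaches the width.

Several ingredients are known. Storing many bits in one weight underlies the quadratic VC dimension and memorization bounds of Koiran & Sontag (1997) and Vardi et al. (2022). Those networks pass real numbers between units and extract digits through many layers. Here the units are binary, and conditioning recovers all digits at once. That inference can perform a search goes back to Cooper (1990), and merging many integer equations into one is a classical device (Bradley, 1971). The lower bounds count sign patterns, as in Goldberg & Jerrum (1995).

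Section 2 treats deterministic maps and contains the main results. Section 3 extends them to stochastic maps. Section 4 derives the cost of replacing a belief network by a Boltzmann machine. Section 5 tabulates the bounds, and Section 6 discusses their limits. The models are defined in Appendix A. Throughout, $\log$ is to base two, and $c,C$ denote positive absolute constants that may change between statements.

## 2. Deterministic Maps

We consider maps $f\colon\{0,1\}^k\to\{0,1\}^n$ with $k\ge1$ and $1\le n\le 2^k$. The table of such a map has
$$N=n2^k\le 4^k$$
bits. A network *computes* $f$ if $p(f(x)|x)\ge 2/3$ for all $x$. An architecture is a *universal approximator of deterministic maps* if, for every $f$, these probabilities can be made arbitrarily close to one. All necessary conditions in this section already hold for architectures that compute every $f$.

We use three facts.

**Threshold units.** If $\ell$ is an integer-valued affine function, the unit $\mathbf 1[\ell\ge0]$ is the limit of sigmoid units with activation probability $\sigma(\gamma(\ell+\frac12))$ as $\gamma\to\infty$. The conditionals converge too, provided every input has positive probability in the limit. A conjunction of literals with one linear inequality is again a threshold function: subtract a large constant for each violated literal.

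**Polynomial parametrization.** Let $\tau$ be the vector of the $P$ exponentiated parameters. In a Boltzmann machine, the partition function times the probability of an event is a multilinear integer polynomial in $\tau$. In a belief network, let $\ell_j$ be the pre-activation of unit $j$. For each state of its parents, $e^{\ell_j}$ is a monomial in $\tau$. Let $Q>0$ be the product of $1+e^{\ell_j}$ over all units $j$ and all states of their parents. If every unit has at most $w$ parents, then $Q$ times the probability of an event is an integer polynomial of degree at most $2^wP$.

**Sign patterns.** For $M,d,P\ge1$, a list of $M$ real polynomials of degree at most $d$ in $P$ variables takes at most
$$(22dM)^P\tag{1}$$
sign patterns in $\{-,0,+\}^M$. For $M\ge P$ this follows from the bound $(8edM/P)^P$ of Warren (1968), in the form given by Goldberg & Jerrum (1995). For $M<P$ it follows from the bound $3^M$.

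### 2.1. Boltzmann Machines and Feedforward Networks

We first establish the limits of the familiar architectures.

**Theorem 1.**

*(a) There is a map $f$ that no Boltzmann machine with fewer than $N/(17k)$ parameters computes, on any graph.*

*(b) Suppose a belief network architecture with $P$ parameters computes every $f$ while giving every input probability at least $2^{-b}$. Then $P\ge cN/b$. In particular, a stochastic feedforward network needs $P\ge cN/k$.*

*Proof.* (a) A machine without parameters computes no map, so let $1\le P<N/(17k)$. On a fixed graph, the computed map is determined by the signs of the $N$ differences $p(x,y_i=1)-p(x,y_i=0)$. By (1), at most $(22PN)^P$ maps occur.

After deleting unused hidden units, each parameter belongs to a pair among at most $k+n+2P\le4N$ units. Hence at most $(4N)^{2P}$ graphs need to be considered, and setting parameters to zero covers all smaller machines. The total number of maps is at most
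$$(352N^4)^P\le2^{17kP}<2^N.$$

(b) Necessarily $b\ge k$. A run of the network sets $z_j=\mathbf 1[\ell_j(z)+\xi_j>0]$, where the $\xi_j$ are independent logistic variables. Fix parameters for $f$ and an input $x$. Let $Y=1$ if a run produces $(x,f(x))$, let $Y=-1$ if it produces $x$ with another output, and let $Y=0$ otherwise. Then
$$\mathbb E\,2^{-Y/2}\le1-p(x)\Big(1-\frac{2\sqrt2}{3}\Big)\le1-\frac{2^{-b}}{18}.$$

Take $S=\lceil18(k+1)2^b\rceil$ independent runs. By Markov's inequality, their values of $Y$ have a nonpositive sum with probability at most $e^{-k-1}$. So with probability greater than $1/2$, majority vote among the runs recovers $f(x)$ for every $x$. By averaging, some fixed choice of all the noise variables works for at least half of the maps $f$.

Fix this noise and go through the units in topological order. Given the states of its parents in all runs, a unit with $P_j$ parameters has at most $(22S)^{P_j}$ possible sequences of states, by (1). Thus $2^{N-1}\le(22S)^P$, and $\log(22S)=O(b)$.

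A feedforward network supplied with fair input bits is a belief network with $b=k$. ∎

### 2.2. Shallow Conditional Belief Network

This network has the graph of a conditional restricted Boltzmann machine, with every edge directed from the hidden layer to the visible layer. By Theorem 1, the undirected version needs $\Omega(N/(k(k+n)))$ hidden units.

**Theorem 2.** *Let $n\le2^k/k$. A conditional belief network with $k$ inputs, $n$ outputs, and one hidden layer of $m$ units is a universal approximator of deterministic maps if $m\ge C\sqrt{n2^k/k}$ and only if $m\ge c\sqrt{n2^k/k}$.*

The table of $f$ will be stored in the weights of the *input* units. Observing an active input unit forces a hidden register to be at least as large as a stored integer. The prior prefers small registers, so the best explanation of the observation is that integer itself.

*Proof of sufficiency.*

*Step 1: addresses.* We assign to each $x\ne0$ a coordinate $j(x)$ with $x_{j(x)}=1$ and a short address $\alpha(x)$, so that $x\mapsto(j(x),\alpha(x))$ is injective.

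Put $g=\max\{0,\lfloor\log k\rfloor-1\}$ and $\kappa=k-g$, so that $k/4<2^g\le\kappa$. Write $x=(x',\rho)$, where $x'\in\{0,1\}^\kappa$ and the last $g$ bits are read as an integer $\rho<2^g$.

- If $x'\ne0$, let $\alpha(x)$ be $x'$ rotated cyclically to the left by $\rho$ places. Let $j(x)$ be the original position of the first one in $\alpha(x)$.
- If $x'=0$, let $\alpha(x)$ be $\rho$ written with $\kappa$ bits. Let $j(x)>\kappa$ be the position of the first one in $x$.

The value of $j(x)$ distinguishes the two cases. In the first case $j(x)$ and $\alpha(x)$ determine $\rho$ modulo $\kappa$, hence $\rho$, and then $x'$. In the second case $\alpha(x)$ determines $x$. So the assignment is injective.

Split $\alpha(x)$ into a row $i(x)<r$ and a column $t(x)<s$, where $r,s$ are powers of two with $rs=2^\kappa$. Since $n\le2^\kappa<4\cdot2^k/k$, we can arrange that
$$r+ns\le3\sqrt{n2^\kappa}=O(\sqrt{N/k}).$$
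Let $T_{j,i}$ be the $ns$-bit integer whose $t$-th block of $n$ bits is $f(x)$ if $(j(x),i(x),t(x))=(j,i,t)$. Blocks that belong to no $x$ are zero.

*Step 2: hidden units.* The hidden state $h$ contains a vector $a\in\{0,1\}^k$ and an $ns$-bit register $R$, read as an integer. Take a circuit of NAND gates which, for $a\ne0$, computes
$$d_j=\mathbf 1[j(a)=j],\qquad u_i=\mathbf 1[i(a)=i],\qquad o=\text{block }t(a)\text{ of }R.$$
Computing the address takes $k^{O(1)}$ gates. Decoding it and selecting the block takes $O(r+ns)$ gates.

For each gate, with inputs $z_1,z_2$, add hidden units $z_3,z_4$ and consider
$$\Delta=z_1+z_2+2z_3-z_4-2\in[-3,2].$$
Given $z_1,z_2$, the equation $\Delta=0$ has exactly one binary solution, and in it $z_3$ is the value of the gate. Number the gates and put
$$E(h)=\sum_\nu4^\nu\Delta_\nu(h).$$
A nonzero $\Delta_\nu$ is not divisible by four. Looking at the first nonzero term shows that $E(h)=0$ exactly when all gate equations hold. The number of hidden units is $O(r+ns+k^{O(1)})=O(\sqrt{N/k})$.

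*Step 3: visible units.* Define the affine functions
$$B_j(h)=R-\sum_iT_{j,i}u_i+2^{ns}(1-d_j).$$
For an integer $K$ exceeding all values of $|E|$ and $|B_j|$, let
$$x_j=\mathbf 1\big[K^2(a_j-1)+KE(h)+B_j(h)\ge0\big].$$
Thus $x_j=1$ exactly when $a_j=1$ and either $E>0$, or $E=0$ and $B_j\ge0$.

The output is to be $o$ if $a\ne0$, and $f(0)$ if $a=0$. Write $|a|=\sum_ja_j$. The $l$-th output is then $\mathbf 1[ko_l+|a|\ge k+1]$ when $f_l(0)=0$, and $\mathbf 1[ko_l-|a|\ge0]$ when $f_l(0)=1$.

*Step 4: the prior.* For large $K'$, the affine function
$$H(h)=K'^2|a|+K'E(h)+R$$
orders the states lexicographically by $(|a|,E,R)$. Take $p(h)\propto e^{-\beta H(h)}$, which is a product distribution.

Fix $x\neq0$. Let $h^*$ be the unique state with $a=x$, $E=0$, and $R=T_{j(x),i(x)}$. It produces $x$, because $B_{j(x)}=0$ and $B_j>0$ for all other $j$.

Now let $h$ be any state producing $x$. It has $a\ge x$ coordinatewise and, since $x\ne0$, it has $E\ge0$. If $a=x$ and $E=0$, then all gates are correct, and $x_{j(x)}=1$ forces $R\ge T_{j(x),i(x)}$. Hence $h^*$ is the unique minimizer of $H$ among the states producing $x$. Its output is $f(x)$.

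The input $x=0$ is produced by every state with $a=0$. So all minimizers for this input have $a=0$ and output $f(0)$.

As $\beta\to\infty$, the posterior given $x$ concentrates on the minimizers. Choose $\beta$ large, and then approximate the threshold units by sigmoid units. ∎

*Proof of necessity.* We treat $L$ hidden layers of width $w$, for later use. Let $P_0$ count the parameters that do not belong to output units, and let $h$ be the state of the lowest hidden layer.

To sample from $p(\cdot|x)$, draw $\omega$ uniformly from $(0,1)$ and select the first $h$, in a fixed order, with
$$\sum_{h'\le h}p(h',x)-\omega\,p(x)>0.$$
Then generate the outputs from $h$ using logistic noise. This is valid because $x$ and $y$ are independent given $h$.

Draw $S=18(k+1)$ such samples for each $x$. As in Theorem 1(b), some fixed choice of all the random numbers lets majority vote recover at least half of the maps $f$.

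The selected hidden states are determined by the signs of $S2^{k+w}$ polynomials of degree at most $2^wP_0$ in $P_0$ variables. Here we apply the polynomial parametrization to the network with its outputs deleted. Given these states, the values of each output unit are determined by the signs of $S2^k$ affine functions of $w+1$ variables. By (1),
$$2^{N-1}\le\big(22S2^{k+2w}P_0\big)^{P_0}\big(22S2^k\big)^{n(w+1)},$$
and therefore
$$N\le C\big(P_0(w+k+\log P_0)+nkw\big).\tag{2}$$

For $L=1$ and $w=m$ we have $P_0\le3km$, so $N\le C(km^2+k^2m+nkm)$. Consequently
$$m\ge c\min\big\{\sqrt{N/k},\ N/k^2,\ 2^k/k\big\}.$$
The second entry is at least half of the first, since $N\ge2^k\ge k^3/4$. The third is at least the first, since $n\le2^k/k$. ∎

### 2.3. Deep Conditional Belief Network

With a second hidden layer, hidden units can hold stored integers too. The next result also shows how the saving depends on the input probabilities. The value $b=\infty$ is allowed and imposes no restriction.

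**Theorem 3.** *Let $L\ge2$ and $w,b\ge C(k+n)$. Consider a conditional belief network with $L$ hidden layers of $w$ units, restricted to parameters that give every input probability at least $2^{-b}$. It is a universal approximator of deterministic maps if*
$$Lw^2\min\{w,b\}\ge Cn2^k$$
*and only if $Lw^2\min\{w,b\}\ge cn2^k$.*

The top layer guesses an input together with a piece of the table, and the lower layers check the guess. A wrong guess is sent to the visible state $(0,f(0))$, where it does no harm.

*Proof of sufficiency.* Put $\mu=\min\{w,b\}$. Choose powers of two $J,r,s$ with
$$Jrs=2^k,\qquad J\le(L-1)\lfloor w/8\rfloor,\qquad r\le w/8,\qquad ns\le\mu/8.$$
This is possible because the largest powers of two satisfying the three inequalities have product $\Omega(Lw^2\mu/n)$, which is at least $2^k$ when $C$ is large.

Split each input into three integers $x=(j,i,t)$ with $j<J$, $i<r$, $t<s$. Let $T_{j,i}$ be the $ns$-bit integer whose $t$-th block is $f(j,i,t)$.

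The top layer contains the following independent units:

- $k$ fair bits, read as $a=(a^1,a^2,a^3)$ in the same way as $x$;
- $ns$ fair bits, read as an integer $R$;
- units $u_0,\dots,u_{r-1}$, each active with probability $1/(r+1)$;
- units $v_0,\dots,v_{s-1}$, each active with probability $1/(s+1)$.

All other units are threshold units. Each lower hidden layer keeps a copy of the top layer and contains *alarms* of three kinds.

1. Eight alarms detect a violation, in either direction, of the equations
$$\sum_iu_i=1,\qquad\sum_ii\,u_i=a^2,\qquad\sum_tv_t=1,\qquad\sum_tt\,v_t=a^3.$$
2. For each $j<J$, two alarms fire when $a^1=j$ and $R-\sum_iT_{j,i}u_i$ is positive or negative, respectively. These pairs are distributed over the $L-1$ lower hidden layers, at most $\lfloor w/8\rfloor$ pairs to a layer.
3. One alarm fires when any alarm in the preceding layer has fired.

The lowest hidden layer also contains the $ns$ products $v_tR_{t,l}$, where $R_{t,l}$ is bit $l$ of block $t$. Each layer has at most $k+9+6w/8\le w$ units.

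If no alarm fires in the lowest hidden layer, then $u$ and $v$ are the indicators of $a^2$ and $a^3$, and $R=T_{a^1,a^2}$. In that case we let the visible units take the values
$$x=a,\qquad y_l=\sum_tv_tR_{t,l}=f_l(a).$$
We also connect each alarm of that layer to each visible unit, by a large weight of the appropriate sign, so that any alarm forces $(x,y)=(0,f(0))$.

The visible state now always satisfies $y=f(x)$. The vector $u$ equals a given indicator with probability $\frac1r(\frac r{r+1})^r\ge\frac1{er}$, and similarly for $v$. Hence every input has probability at least
$$2^{-k}\,2^{-ns}\,\frac1{er}\,\frac1{es}\ \ge\ 2^{-2k-3-\mu/8}\ >\ 2^{-b}.$$
It remains to approximate the threshold units by sigmoid units. We note that this construction does not use the assumption $n\le2^k$. ∎

*Proof of necessity.* The network has at most $3Lw^2$ parameters. For finite $b$, Theorem 1(b) gives $Lw^2b\ge cN$. It remains to show $Lw^3\ge cN$. This is immediate if $P_0>N$. Otherwise $\log P_0\le2k\le2w$, and it follows from (2). ∎

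The condition $Lw^3=\Theta(N)$ also describes conditional deep belief networks with $L\ge3$ hidden layers and a restricted Boltzmann machine on top. For sufficiency, set the weights of that machine to zero. For necessity, use its partition function in place of the factors of $Q$ belonging to the top two layers, which leaves (2) unchanged.

If the graph may be chosen freely, the saving over Theorem 1 is nearly quadratic.

**Corollary 4.** *The minimal number of parameters of a belief network whose conditionals form a universal approximator of deterministic maps is $\Theta(\sqrt{n2^k})$.*

*Proof.* Use the preceding construction with $L=2$, $J=1$, and $r+ns=O(\sqrt N)$. Keep only the connections it uses, which do not depend on $f$. There are $O(1)$ alarms, so there are $O(k+r+ns)=O(\sqrt N)$ parameters.

Conversely, in a network with $P$ parameters every unit has at most $P$ parents. Applying (1) to the differences used in Theorem 1(a) gives $2^N\le(22NP2^P)^P$. Thus $N\le P(2P+2k+5)$. Since $k=O(\sqrt N)$, this implies $P\ge c\sqrt N$. ∎

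## 3. Stochastic Maps

The set of stochastic maps has dimension $D=2^k(2^n-1)$, and arbitrarily accurate approximation is subject to the usual parameter count. At a fixed accuracy, however, the saving persists.

**Theorem 5.** *Let $0<\varepsilon\le4^{-n-2}$, $L\ge4$, and $w\ge C(k+2^n\log\frac1\varepsilon)$. A conditional belief network with $L$ hidden layers of $w$ units approximates every stochastic map to within $\varepsilon$ in each entry if $Lw^3\ge CD\log\frac1\varepsilon$ and only if $Lw^3\ge cD\log\frac1\varepsilon$. A Boltzmann machine architecture with this property has at least $cD\log\frac1\varepsilon/(k+\log\frac1\varepsilon)$ parameters.*

*Proof.* Let $p^*$ be the target, put $q=\lceil\log\frac1\varepsilon\rceil$, and identify the outputs with $0,\dots,2^n-1$. The integers
$$F_y(x)=\Big\lfloor2^q\sum_{y'\le y}p^*(y'|x)\Big\rfloor,\qquad0\le y<2^n-1,$$
form a deterministic map $F$ with $(2^n-1)(q+1)$ output bits.

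Apply the construction of Theorem 3 to $F$, with $L-2$ hidden layers. Regard its visible layer as hidden layer $L-1$, and add to it $q$ independent fair bits, read as an integer $V$. Layer $L$ copies $x$ and computes the comparisons $\mathbf 1[V\ge F_y(x)]$.

The visible layer copies $x$ and outputs the number of successful comparisons. These form an initial segment, so each bit of their number is an affine function of layer $L$. With $F_{-1}=0$ and $F_{2^n-1}=2^q$, output $y$ has conditional probability $(F_y-F_{y-1})/2^q$. This differs from $p^*(y|x)$ by less than $2^{-q}\le\varepsilon$, and the inequality survives the passage to sigmoid units.

For necessity, let the first $2^n-1$ entries of every row range over the multiples of $3\varepsilon$ in $[0,2^{-n}]$. Each entry has at least $2^{-n}/(3\varepsilon)\ge\varepsilon^{-1/2}$ choices. An approximation determines its target through the signs of $p(x,y)-\gamma p(x)$, where $\gamma$ runs over the at most $1/\varepsilon$ midpoints of this grid. By (1),
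$$\tfrac12D\log\tfrac1\varepsilon\le P\log(22dD/\varepsilon),$$
with $d=2^wP$ for the belief network and $d=P$ for a Boltzmann machine.

Both claims are immediate if $P>D\log\frac1\varepsilon$. Otherwise the logarithm on the right is $O(w)$ in the first case, where $P\le3Lw^2$, and $O(k+\log\frac1\varepsilon)$ in the second. ∎

## 4. Probability Distributions

A model that reproduces a distribution accurately enough also reproduces its conditionals. Section 2 therefore separates the generative models as well.

### 4.1. Deep Belief Network

**Theorem 6.** *Consider the layered belief network with $L\ge2$ hidden layers and a visible layer, all of width $w\ge C\log L$. Put $P^*=cLw^3/\log(Lw)$.*

*(a) It represents a distribution $p$ such that every Boltzmann machine with visible marginal between $p/2$ and $2p$ has at least $P^*$ parameters.*

*(b) For almost every choice of its parameters, every Boltzmann machine that approximates its visible distribution arbitrarily well has at least $P^*$ parameters.*

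The network itself has $O(Lw^2)$ parameters and is contained in a deep belief network with one more layer. Thus a deep Boltzmann machine of the same width must be deeper by a factor $\Omega(w/\log(Lw))$ in order to encompass it. Part (b) shows that this happens even when all weights are small. Its proof counts dimensions of spaces of products, in the manner of Shoup & Smolensky (1997).

*Proof.* Take $n=1$ and the largest $k$ for which $Lw^3\ge C2^k$, with the constant of Theorem 3. Then $2^k=\Theta(Lw^3)$, and the assumption on $w$ ensures that Theorem 3 applies. Treat the remaining visible units as hidden.

(a) Take $f$ from Theorem 1(a), and choose $p$ with $p(f(x)|x)\ge9/10$ for all $x$. Under any distribution between $p/2$ and $2p$, the conditional odds of $f(x)$ are at least $9/4$. Such a machine computes $f$, so it has at least $2^k/(17k)$ parameters.

(b) For almost every parameter vector, the exponentiated parameters are algebraically independent over $\mathbb Q$. Fix such a vector. Put $M=2^k$, and suppose that a machine with $P$ parameters approximates its distribution arbitrarily well, where $(M+1)^P<2^M$.

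The conditionals of the machine are $\pi_x=p(1|x)=A_x/Z_x$, with multilinear integer polynomials $A_x,Z_x$. The $2^M$ products
$$\prod_{x\in X}A_x\prod_{x\notin X}Z_x,\qquad X\subseteq\{0,1\}^k,$$
have degree at most $M$ in each of $P$ variables. Hence they are linearly dependent over $\mathbb Q$. Dividing by $\prod_xZ_x$ gives a nonzero multilinear polynomial $G$, with rational coefficients, such that $G(\pi)=0$ throughout the model.

By continuity, $G$ vanishes at the conditionals of the chosen belief network. These are rational functions over $\mathbb Q$ of its exponentiated parameters. By algebraic independence, $G$ vanishes for all parameters of that network. Theorem 3 now implies that $G$ vanishes on $\{0,1\}^M$, which is impossible for a nonzero multilinear polynomial. Therefore $P\ge2^k/(k+1)$. ∎

### 4.2. Boltzmann Machine

Standard circuit constructions show that Theorem 6(a) is sharp up to its logarithmic factor when $L$ is polynomial in $w$.

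**Theorem 7.** *Let $0<\varepsilon<1$, and consider a belief network with $U$ units, each having at most $w$ parents, where $2\le w\le U$. Some Boltzmann machine with $O\big(U(w^2+\log^C(U/\varepsilon))\big)$ parameters has a marginal that agrees with the network's joint distribution, at every state, up to a factor $e^{\pm\varepsilon}$. Its graph may depend on the weights.*

*Proof.* Put $q=\lceil\log(16U/\varepsilon)\rceil$ and $\eta=2^{-q}$. A unit $z$ with pre-activation $\ell$ contributes to the log-probability the term
$$z\ell-\max\{\ell,0\}-\psi(\ell),\qquad\psi(\ell)=\ln(1+e^{-|\ell|}).$$

We first shorten the weights, following Muroga et al. (1961). Consider the affine functions that agree with $\ell$ on the cube after both are clipped to $[-q,q]$. They form a nonempty polyhedron containing no line. A vertex $\ell'$ solves an invertible $0/1$ linear system with right-hand sides in $[-q,q]$. By Cramer's rule, its coefficients are at most $(w+1)!\,q$ in absolute value. Rounding gives $\ell''$ with $|\ell''-\ell'|\le\eta$ on the cube and coefficients of $B=O(w\log w+q)$ bits.

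A circuit evaluates $\ell''$ with $O(wB/\log w)=O(w^2+q^2)$ gates. Treat positive and negative coefficients separately, and cut them into digits of $\lceil\frac12\log w\rceil$ bits. At each digit position, group the parents by digit value. Counting the active parents in all groups takes $O(w)$ gates. Forming the weighted sum of the $O(\sqrt w)$ counts and the carry takes $O(\sqrt w\log^2w)=O(w)$ more.

The circuit outputs $\chi=\mathbf 1[\ell''>0]$. This can differ from $\mathbf 1[\ell>0]$ only if $|\ell|\le\eta$, so $|\chi\ell-\max\{\ell,0\}|\le\eta$.

With $q^{O(1)}$ further gates, the circuit evaluates $\psi$ to accuracy $\eta$ at the clipped value of $\ell''$, producing a binary number $\hat\psi$. The function $\psi$ is 1-Lipschitz, and clipping changes it by at most $e^{-q}$. Thus $|\hat\psi-\psi(\ell)|\le3\eta$.

Add hidden units for all gates as in Step 2 of Theorem 2, and take the unnormalized log-probability
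$$\sum_j\big((z_j-\chi_j)\ell_j(z)-\hat\psi_j\big)-\Lambda\sum_\nu\Delta_\nu^2.$$
This is a quadratic polynomial with the stated number of terms. Each state $z$ has exactly one extension satisfying all gate equations, and there the polynomial is within $4U\eta$ of $\ln p(z)$. After normalization, the error in the limit $\Lambda\to\infty$ is at most $8U\eta\le\varepsilon/2$. So a large finite $\Lambda$ suffices. ∎

## 5. Summary

Tables 1 and 2 collect the bounds for deterministic maps, with $N=n2^k$. CBN denotes the conditional belief network. As in Montúfar (2015a), CRBM, CDBM, and CDBM2 are conditional Boltzmann machines, and SFF and DFF are shallow and deep feedforward networks.

| network | width | depth | Thm. |
|---|---|---|---|
| CRBM, SFF | $\Omega\big(N/(k(k+n))\big)$ | $1$ | 1 |
| CBN | $\Theta\big((N/k)^{1/2}\big)$ | $1$ | 2 |
| CDBM, CDBM2, DFF | $\Omega\big((N/(kL))^{1/2}\big)$ | $L\ge2$ | 1 |
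| CBN | $\Theta\big((N/L)^{1/3}\big)$ | $L\ge2$ | 3 |

*Table 1.* Minimal width of universal approximators. The second row assumes $n\le2^k/k$. The last two rows concern the range where the stated widths exceed $C(k+n)$.

| network, on any graph | parameters | result |
|---|---|---|
| Boltzmann machine | $\Omega(N/k)$ | Thm. 1 |
| feedforward network | $\Omega(N/k)$ | Thm. 1 |
| belief network with observed inputs | $\Theta(\sqrt N)$ | Cor. 4 |

*Table 2.* Minimal number of parameters of universal approximators.

## 6. Discussion

Directing the edges of a conditional restricted Boltzmann machine toward its visible layer reduces the number of hidden units needed for all Boolean functions from $2^{k-o(k)}$ to $2^{k/2-o(k)}$. The separation holds at constant error and for deterministic targets. Its algebraic source is local normalization. The probabilities of a Boltzmann machine are ratios of multilinear polynomials, whereas a sigmoid unit contributes a separate denominator for each state of its parents.

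The results concern representation and are asymptotic. Our constructions use very large weights and very improbable inputs, and we make no claim that they can be trained. By Theorem 1(b), improbable inputs cannot be avoided. A belief network that must also fit a uniform input distribution has $b=O(k)$ and is subject to the same lower bound as the other architectures.

Three questions remain open. We have not determined the trade-off with input probabilities for one hidden layer. A logarithmic factor separates Theorems 6(a) and 7. Finally, the machine in Theorem 7 grows as $\varepsilon\to0$, so the cost of arbitrarily accurate simulation could be much larger than the bound in Theorem 6(b).

## A. Definitions

All units take values in $\{0,1\}$, and $\sigma(t)=1/(1+e^{-t})$. The parameters of a network are its weights and biases.

- A **Boltzmann machine** on a set $\mathcal E$ of pairs of units, with pairs $(i,i)$ standing for biases, has $|\mathcal E|$ parameters and distribution
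$$p(z)\propto\exp\Big(\sum_{(i,j)\in\mathcal E}\theta_{ij}z_iz_j\Big).$$

- A **belief network** on a directed acyclic graph has distribution
$$p(z)=\prod_j\sigma\big((2z_j-1)\ell_j(z)\big),$$
where $\ell_j$ is an affine function of the parents of unit $j$.

- In either model, dividing the units into inputs $x$, outputs $y$, and hidden units $h$ defines the **stochastic map**
$$p(y|x)=\frac{\sum_hp(x,y,h)}{\sum_{y',h}p(x,y',h)}.$$

- A **stochastic feedforward network** is a belief network whose inputs have no parents.

- A **layered belief network** has a top hidden layer of independent units. Each further layer, ending with the visible one, has the preceding layer as its parents.

- A **conditional belief network** is a layered belief network whose visible layer is $(x,y)$.

- A **deep belief network** is a layered belief network with its top two layers replaced by a restricted Boltzmann machine.
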